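\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\E}{\mathrm E}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{On the number of moments that determine a smooth density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for moment-based domain adaptation contain an entropy term, which measures the information lost when a density is replaced by its moments up to order $m$. We determine the worst-case order of this term, jointly in $m$ and the dimension $N$, for densities on $[0,1]^N$ whose logarithm has $r\ge2$ bounded derivatives. For weakly coupled coordinates it is $N(m+m^2/N)^{-r}$ for all $m$ and $N$. For arbitrary coupling the same rate holds once $m$ exceeds a constant multiple of $N$, whereas for strong coupling the term stays of order $N$ up to $m=N/10$. Consequently, to determine a density to fixed accuracy, moments up to order $N^{1/r}$ are necessary and sufficient under weak coupling, and up to order $N$ under strong coupling. We also obtain a learning bound that needs no smoothness of the target density.
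\end{abstract}

\section{Motivation}\label{sec:intro}

Many domain adaptation algorithms align finitely many moments of a source density $p$ and a target density $q$. Every discriminative model transfers from $p$ to $q$ if the two densities are close in $L^1$. Zellinger, Moser and Saminger-Platz~\cite{ZMS} showed that aligned moments give this closeness, provided that each density has almost the largest entropy compatible with its moments. They take the entropy deficit as a hypothesis and close with two problems:
\begin{enumerate}
\item Bound the entropy deficit of a multivariate density by the smoothness of its logarithm, as Barron and Sheu~\cite{BS} did on an interval.
\item Find the number of moments that determines a smooth density to a given accuracy.
\end{enumerate}

The difficulty lies in the dimension. Even for independent coordinates, $\norm{\log p}_\infty$ grows linearly in $N$, so estimates with a factor $e^{\norm{\log p}_\infty}$ are of no use. Approximating $\log p$ uniformly, one coordinate at a time, avoids this factor but needs degree $N^{1+1/r}$ for $r$ derivatives.

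We solve both problems with matching upper and lower bounds. The answer depends on how strongly the coordinates interact. Up to constants that are free of $m$ and $N$, it reads as follows.
\begin{center}
\begin{tabular}{lcc}
 & weak coupling & strong coupling\\\hline
entropy deficit, $m\le N/10$ & $N/m^r$ & $N$\\
entropy deficit, $m\ge C_0N$ & $N^{r+1}/m^{2r}$ & $N^{r+1}/m^{2r}$\\
order needed for fixed $L^1$-accuracy & $N^{1/r}$ & $N$
\end{tabular}
\end{center}
Under weak coupling, a fixed order captures all but a small amount of information per coordinate in every dimension. Under strong coupling, the deficit drops from order $N$ to order $N^{1-r}$ while $m$ changes only by a constant factor.

Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:problem} set up the problem. Section~\ref{sec:rates} states the rates, Section~\ref{sec:learning} the learning bound and Section~\ref{sec:appl} examples. All proofs are in Section~\ref{sec:proofs}.

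\section{Related Work}\label{sec:related}

Ben-David et al.~\cite{BD} bound the target risk in terms of $\norm{p-q}_{L^1}$, and~\cite{ZMS} connects this bound to moments and maximum entropy. Without regularity, finitely many moments say little about a distribution~\cite{LB}. On $[0,1]$ the entropy deficit is $O(m^{-2r})$ if $\log p\in W_2^r$~\cite{BS}. Our rate reduces to this one for $N=1$, under a pointwise bound on the derivatives.

The closest work is that of Baliga~\cite{Ba}. It concerns positive densities on $\mathbb R^N$ whose logarithm has a bounded Hessian and whose Gaussian tilts all have bounded covariance. Two such densities with equal moments up to order $m$ have Kullback--Leibler divergence $O(N/m^2)$, and this is sharp~\cite[Theorem~5]{Ba}. Thus the threshold $\sqrt N$ for $r=2$ has a known Euclidean counterpart. The same paper shows that learning can be exponentially hard without the covariance condition. Our results go further in three respects.
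\begin{itemize}
\item Only one of the two densities has to be regular. This is essential for the first problem, since no smoothness bound is available for a maximum entropy density.
\item Every order of smoothness $r\ge2$ is covered, with sharp rates on the cube both below and above $m=N$.
\item For $m\ge C_0N$ no condition of weak dependence is needed.
\end{itemize}

Several ideas in the proofs are due to others. Alghamdi and Calmon~\cite{AC} express entropy through moments by polynomial estimation along the heat flow. Klartag and Putterman~\cite{KP} prove that a Rayleigh quotient is monotone along that flow. Bizeul and Klartag~\cite{BK} use such monotonicity to obtain dimension-free polynomial approximation of first order for strongly log-concave measures; this route is also indicated in~\cite{CGMV}. That integrating the approximation error of the score over time gains a power of $m$ appears in~\cite[Lemma~10]{Ba}, the Euclidean analogue of the case $r=2$ of our Lemma~\ref{lem:score}. Our derivative estimates are of Bakry--\'Emery type~\cite{BGL}, and matching moments by codes of large dual distance is classical~\cite{MS}. The main additions are a lift of the problem to a product of spheres and dimension-free estimates of all orders along the flow there.

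\section{Notations and Preliminaries}\label{sec:prelim}

Densities are taken on $[0,1]^N$ with respect to Lebesgue measure. For a vector or tensor, $|\cdot|$ is the square root of the sum of the squared entries. We write $\nabla^j$ for the tensor of $j$-th derivatives and $\partial_\theta$ for a directional derivative.

Let $\cP_m$, $m\ge1$, be the space of polynomials of total degree at most $m$. We write $p\sim_m q$ if $\int Pp=\int Pq$ for all $P\in\cP_m$. With the entropy $h(p)=-\int p\log p\le0$, put
\[
h_m(p)=\sup_{q\sim_m p}h(q),\qquad \epsilon_m(p)=h_m(p)-h(p),\qquad \Lambda=m+\frac{m^2}{N}.
\]
The \emph{entropy deficit} $\epsilon_m(p)$ equals the Kullback--Leibler divergence $D(p\Vert p^*)$ between $p$ and the maximum entropy density $p^*\sim_m p$. In the terminology of~\cite{ZMS}, it is the smallest $\epsilon$ for which $p$ is an $\epsilon$-close maximum entropy density. Pinsker's inequality, applied to $p$ and to $q$ against their average, gives
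\begin{equation}\label{eq:js}
\tfrac18\norm{p-q}_{L^1}^2\le h\big(\tfrac{p+q}2\big)-\tfrac12h(p)-\tfrac12h(q).
\end{equation}

\section{Formal Problem Statement}\label{sec:problem}

We use a notion of smoothness that does not deteriorate when independent coordinates are added.

\begin{definition}\label{def:S}
Let $r\ge2$ be an integer. For $U\in C^r([0,1]^N)$, let $[U]$ be the smallest number such that, at every point,
\[
|\partial_iU|\le[U]\quad(1\le i\le N),\qquad |\nabla^j\partial_\theta U|\le[U]\quad(|\theta|=1,\ 1\le j\le r-1).
\]
For $\beta\ge0$ and $\gamma>0$, the class $\cS=\cS^r_{\beta,\gamma}$ consists of all densities $p$ with
\[
\log p(x)=\sum_{i=1}^NV_i(x_i)+W(x),\qquad [V_i]\le\beta,\quad [W]\le\gamma.
\]
We call $\gamma$ the \emph{coupling strength}.
\end{definition}

For $r=2$, the seminorm bounds the entries of the gradient and the operator norm of the Hessian. No convexity is assumed. The seminorm of a sum of functions of disjoint groups of variables is the largest of their seminorms. For $p\in\cS$ we therefore have
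\begin{equation}\label{eq:trivial}
\norm{\log p}_\infty\le(\beta+\gamma)N,\qquad
J_r(p):=\sum_{j=1}^r\int|\nabla^j\log p|^2\,p\le r(\beta+\gamma)^2N.
\end{equation}

The problem is to find the order of $\sup_{p\in\cS}\epsilon_m(p)$ and of
\[
m^*(\varepsilon)=\min\{m\ge1:\ \norm{p-q}_{L^1}\le\varepsilon\text{ for all }p,q\in\cS\text{ with }p\sim_mq\}.
\]
Throughout, the positive constants $c$, $C$ and those hidden in $\asymp$ depend only on $r,\beta,\gamma$.

\section{Convergence Rate Analysis}\label{sec:rates}

\subsection{From Smoothness to High Entropy}

The following theorem answers the first problem. It is proved in Subsections~\ref{sub:lift}--\ref{sub:upper}.

\begin{theorem}\label{thm:upper}
There are $\gamma_0=\gamma_0(r,\beta)>0$ and $C_0=C_0(r,\beta,\gamma)$ with the following property. Suppose that
\[
\textup{(W)}\quad\gamma\le\gamma_0\qquad\text{or}\qquad\textup{(L)}\quad m\ge C_0N.
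\]
Then every $p\in\cS^r_{\beta,\gamma}$ satisfies
\[
\epsilon_m(p)\le C\,N\Big(m+\frac{m^2}N\Big)^{-r}.
\]
Under \textup{(W)}, moreover, $\epsilon_m(p)\le C\,J_r(p)\,\Lambda^{-r}$.
\end{theorem}

\subsection{Optimality}

The rate cannot be improved, and the hypothesis that (W) or (L) holds cannot be removed. See Subsection~\ref{sub:lower} for the proof.

\begin{theorem}\label{thm:lower}
\textup{(a)} For all $\gamma>0$ and $m,N\ge1$ there is $p\in\cS^r_{0,\gamma}$ such that $p\sim_m1$ and
\[
\epsilon_m(p)\ge cN\Lambda^{-r},\qquad \norm{p-1}_{L^1}^2\ge c\min\{1,N\Lambda^{-r}\}.
\]
\textup{(b)} There are $\gamma_1=\gamma_1(r)$ and $N_0$ such that, for $N\ge N_0$ and $m\le N/10$, some $p,q\in\cS^r_{0,\gamma_1}$ satisfy
\[
p\sim_mq,\qquad\epsilon_m(p)\ge cN,\qquad\norm{p-q}_{L^1}\ge2-e^{-cN}.
\]
\end{theorem}

By Eq.~\eqref{eq:trivial}, $\epsilon_m(p)\le-h(p)\le CN$ on $\cS$, so part (b) is also of the right order.

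\subsection{The Number of Moments}

Together the two theorems answer the second problem.

\begin{corollary}\label{cor:number}
There is $\varepsilon_0=\varepsilon_0(r,\beta,\gamma)>0$ such that, for all $N\ge1$ and $0<\varepsilon\le\varepsilon_0$, with $\Lambda_*=(N/\varepsilon^2)^{1/r}$,
\[
m^*(\varepsilon)\asymp
\begin{cases}
\min\{\Lambda_*,\sqrt{N\Lambda_*}\}&\text{if }\gamma\le\gamma_0,\\
\max\{N,\sqrt{N\Lambda_*}\}&\text{if }\gamma\ge\gamma_1.
\end{cases}
\]
\end{corollary}

\section{Result on Learning Bounds}\label{sec:learning}

Let $\mathcal F$ be a class of $\{0,1\}$-valued models and let $l_p,l_q:[0,1]^N\to[0,1]$ be labeling functions. Put $\lambda^*=\inf_{f\in\mathcal F}(\E_p|f-l_p|+\E_q|f-l_q|)$. Let $\boldsymbol\phi$ be the orthonormal basis of $\cP_m$ formed by products of Legendre polynomials. It has $M=\binom{N+m}m$ elements. We write $\bmu_p=\int\boldsymbol\phi p$, and $\widehat\bmu_p$ for the average of $\boldsymbol\phi$ over $k$ independent draws from $p$.

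\begin{theorem}\label{thm:learning}
Assume \textup{(W)} or \textup{(L)}. Let $p\in\cS$, let $q$ be any density and let $\delta\in(0,1)$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy
\begin{align*}
\E_q|f-l_q|\le{}&\E_p|f-l_p|+\lambda^*+C\sqrt{N\Lambda^{-r}}+2\sqrt{(h(p)-h(q))_+}\\
&+\Big(C^mNM\Big(\norm{\widehat\bmu_p-\widehat\bmu_q}_2+\sqrt{\tfrac{M}{k\delta}}\Big)\Big)^{1/2}.
\end{align*}
If also $q\in\cS$, the term with $h(p)-h(q)$ can be omitted.
\end{theorem}

The source risk can be replaced by the training error plus a Vapnik--Chervonenkis term, as in~\cite{ZMS}. For two smooth densities no entropy hypothesis remains. The term $\sqrt{N\Lambda^{-r}}$ is the optimal bound on their $L^1$-difference by Theorem~\ref{thm:lower}(a). We make no such claim for the last term.

\section{Application to Unsupervised Domain Adaptation}\label{sec:appl}

Suppose that the features of both domains are pairwise Markov random fields on graphs of maximum degree $d$, so that $W=\sum_{\text{edges }ij}W_{ij}(x_i,x_j)$. If the partial derivatives of orders $1,\dots,r$ of each $W_{ij}$ are bounded by $\eta$, then $[W]\le C(r,d)\eta$ in every dimension. The two graphs may be different and unknown. Dense interactions are covered as well: $W=Nv(\frac1N\sum_ix_i)$ has $[W]\le[v]$.

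For weak interactions and fixed accuracy, Theorem~\ref{thm:learning} asks for alignment up to order $O(N^{1/r})$ on samples of size $\exp(O(N^{1/r}\log N))$. Mixed moments are needed here. With univariate moments alone, as in the Central Moment Discrepancy studied in~\cite{ZMS}, the deficit is at least the divergence between $p$ and the product of its marginals.

\section{Proofs}\label{sec:proofs}

The plan for Theorem~\ref{thm:upper} is as follows. We run a heat flow that preserves equality of moments. The entropy deficit is at most the time integral of the squared error in approximating the score of $p$ by polynomials. By duality, this error is governed by the decay of functions orthogonal to polynomials. Their decay rate is easy to bound over long times, and an almost monotone Rayleigh quotient carries the bound back to short times without loss in the dimension.

\subsection{Preliminaries on a Product of Spheres}\label{sub:lift}

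Let $\mathbb S=(S^2)^N$ carry its uniform probability measure. The map $\pi(y)=((1+y_{i3})/2)_{i\le N}$ sends this measure to Lebesgue measure on the cube. We identify a function $U$ on the cube with $U\circ\pi$, which preserves densities and entropies. Until the end of Subsection~\ref{sub:upper}, integrals are over $\mathbb S$.

Let $Z_a$, $a=(i,j)$, be the derivative along the rotation field $e_j\times y_i$ of the $i$-th sphere, $j=1,2,3$. Put $Z_\xi=\sum_a\xi_aZ_a$ for $\xi=(\xi_1,\dots,\xi_N)\in(\mathbb R^3)^N$. The Laplacian and the scalar product of gradients are
\[
\Delta=\sum_aZ_a^2,\qquad\Gamma(f,g)=\sum_aZ_af\,Z_ag.
\]
Since rotations are isometries, $Z_a$ is antisymmetric, commutes with $P_t=e^{t\Delta}$ and satisfies $Z_a\Gamma(f,g)=\Gamma(Z_af,g)+\Gamma(f,Z_ag)$. Fields of different spheres commute. Each field is, up to sign, the commutator of the other two fields of its sphere.

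Let $\cQ_n$ be the space of restrictions to $\mathbb S$ of polynomials of degree at most $n$ on $\mathbb R^{3N}$. It is spanned by the products of spherical harmonics of degrees $k_i$ with $\sum_ik_i\le n$, and it is invariant under $P_t$ and $Z_a$. Such a product has eigenvalue $\sum_ik_i(k_i+1)$ for $-\Delta$. We fix $n=\lfloor m/2\rfloor$. Then
\begin{equation}\label{eq:gap}
-\Delta\ge(n+1)+(n+1)^2/N\ge\Lambda/4\quad\text{on }\cQ_n^\perp.
\end{equation}
Averaging an element of $\cQ_m$ over the rotations about the third axes gives an element of $\cP_m$. Hence
\begin{equation}\label{eq:match}
p\sim_mq\quad\Longrightarrow\quad P_tp-P_tq\perp\cQ_m\ \text{ for all }t\ge0.
\end{equation}

Write $Z^jF$ for the tensor $(Z_{a_1}\cdots Z_{a_j}F)$, and define
\[
|F|_{(j)}^2=\sum_{l=1}^j|Z^lF|^2,\qquad K(v)=\sup_{|\xi|=1}\ \sup_{\mathbb S}\,|Z_\xi v|_{(r-1)}.
\]

\begin{lemma}\label{lem:algebra}
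The following hold pointwise, with constants that depend only on $r$.
\begin{enumerate}
\item[(i)] $|Z^jF|^2\le2|Z^{j+1}F|^2$ for $j\ge1$, and $\max_a|Z_av|\le2K(v)$.
\item[(ii)] $|Z^j\Gamma(v,F)-\Gamma(v,Z^jF)|\le CK(v)|F|_{(j)}$ for $1\le j\le r-1$.
\item[(iii)] For $U$ on the cube, $K(U)\le C[U]$ and $|U|_{(r)}^2\le C\sum_{j=1}^r|\nabla^jU|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $a,b,c$ are the three indices of one sphere, then $(Z_aG)^2\le2(Z_bZ_cG)^2+2(Z_cZ_bG)^2$. Apply this to the entries $G$ of $Z^{j-1}F$, and to $G=v$.

(ii) We first show that the position of $Z_\xi$ in the definition of $K$ does not matter. Let $b_j$ be the largest norm of a tensor obtained from $Z^jv$ by fixing one index, in any position. By (i), $b_1\le2K(v)$.

Let $1\le j\le r-1$, and apply to $v$ a word with $j$ free fields and one field $Z_\xi$. Moving $Z_\xi$ to the innermost position produces at most $j$ commutator terms. For $a$ on the $i$-th sphere, $[Z_\xi,Z_a]$ is a combination of the three fields of that sphere with coefficients at most $|\xi_i|$. So each commutator term has squared norm at most $C\sum_i|\xi_i|^2b_j^2$, and the word has norm at most $(K(v)+Cb_j)|\xi|$. In particular $b_{j+1}\le K(v)+Cb_j$. By induction,
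\[
|Z_\xi Z^lv|\le CK(v)|\xi|\qquad(1\le l\le r-1).
\]

Now expand $Z^j\Gamma(v,F)$ by Leibniz' rule, and take a term in which $l\ge1$ fields act on $v$. Fix the point $y$ and the indices of the $j-l$ fields acting on $F$, and call their result $G$. The term then equals $Z_\xi Z^lv(y)$ with $\xi=ZG(y)$. Summing squares over the fixed indices bounds the term by $CK(v)|Z^{j-l+1}F|$.

(iii) By the chain rule, $Z_{a_1}\cdots Z_{a_j}U$ is a sum over the partitions of the $j$ fields into blocks, each block belonging to a single sphere. A partition with blocks on the spheres $i_1,\dots,i_l$ contributes $\partial_{i_1}\cdots\partial_{i_l}U$ times derivatives of coordinate functions, which are bounded by $1$. For a fixed partition, each tuple $(i_1,\dots,i_l)$ arises from at most $3^j$ tuples $(a_1,\dots,a_j)$. This proves the second inequality.

For the first, expand $Z^jZ_\xi U$ in the same way, with $|\xi|=1$ and $1\le j\le r-1$. If $Z_\xi$ forms a block by itself, the contribution has norm at most $C|\nabla^l\partial_\theta U|$ for some $1\le l\le j$ and $|\theta|\le1$. Otherwise its squared norm is at most $C\sum_i|\xi_i|^2|\nabla^l\partial_iU|^2$ for some $0\le l<j$. In both cases the norm is at most $C[U]$.
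\end{proof}

\subsection{Smoothness along the Heat Flow}

Fix $p\in\cS$ and put
\[
p_t=P_tp,\qquad u_t=\log p_t,\qquad\kappa(t)=K(u_t),\qquad\Box=\partial_t-\Delta-2\Gamma(u_t,\cdot).
\]
The function $u_t$ is smooth for $t>0$. It tends to $u_0$ in $C^r$ as $t\to0$, because $P_t$ commutes with the fields. So $\kappa$ is continuous on $[0,\infty)$.

We call $(F_t)_{t\ge s}$ a \emph{solution} if $F_tp_t$ solves the heat equation, or equivalently if $\Box F=0$. Every function $F$ starts a solution $F_t=P_{t-s}(Fp_s)/p_t$. The functions $Z_\xi u_t=Z_\xi p_t/p_t$ are solutions. The product rule and integration by parts give
\begin{equation}\label{eq:box}
\Box(FG)=F\,\Box G+G\,\Box F-2\Gamma(F,G),\qquad\frac d{dt}\int Fp_t=\int(\Box F)\,p_t.
\end{equation}
Moreover $\Box Z^lF=Z^l\Box F+2\big(Z^l\Gamma(u_t,F)-\Gamma(u_t,Z^lF)\big)$. Lemma~\ref{lem:algebra}(i) gives $|F|_{(j+1)}^2\le3\sum_{l=2}^{j+1}|Z^lF|^2$. Together with Lemma~\ref{lem:algebra}(ii), this yields a constant $A=A(r)\ge1$ such that, for $1\le j\le r-1$,
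\begin{equation}\label{eq:pointwise}
\Box|F|_{(j)}^2\le-\tfrac23|F|_{(j+1)}^2+A\kappa|F|_{(j)}^2+2|F|_{(j)}|\Box F|_{(j)}.
\end{equation}

\begin{lemma}\label{lem:kappa}
There is $\tau=\tau(r,\beta,\gamma)\in(0,\infty]$ such that $\sup_{[0,\tau)}\kappa\le C$ and $\int_0^\tau\kappa\le C$. If $\gamma\le\gamma_0(r,\beta)$, one can take $\tau=\infty$.
\end{lemma}

\begin{proof}
Apply Eq.~\eqref{eq:pointwise} with $j=r-1$ to $F=Z_\xi u_t$. The maximum principle on the compact manifold $\mathbb S$ gives
\begin{equation}\label{eq:kappa}
\kappa(t)^2\le\kappa(s)^2\exp\int_s^t\big(A\kappa-\tfrac23\big)\qquad(s\le t).
\end{equation}
By Lemma~\ref{lem:algebra}(iii), $\kappa(0)\le\kappa_0$ for a constant $\kappa_0$. By Eq.~\eqref{eq:kappa} and continuity, $\kappa\le2\kappa_0$ up to time $\tau=1/(2A\kappa_0)$. This is the first claim. In the same way, if $\kappa(t_1)\le1/(3A)$, then $\kappa(t)\le\kappa(t_1)e^{-(t-t_1)/6}$ for all $t\ge t_1$. It remains to show that, for small $\gamma$, the function $\kappa$ stays bounded until it reaches this level at a time $t_1(r,\beta)$. In the rest of this proof, constants do not depend on $\gamma$.

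Normalize each $e^{V_i}$ to be a density, and put $v_t=\sum_i\log P_te^{V_i}$ and $w_t=u_t-v_t$. On a single sphere, $P_t$ preserves upper and lower bounds and commutes with the fields. It also satisfies the standard estimates $|ZP_tf|\le Ct^{-1/2}\norm f_\infty$ and $|P_tf-\int f|\le Ce^{-2t}\norm f_\infty$. Since $v_t$ is a sum of functions of one sphere each, it follows that
\[
K(v_t)\le Ce^{-2t},\qquad|Z_\xi v_t|_{(r)}\le C(1+t^{-1/2})\quad(|\xi|=1).
\]
The function $Z_\xi v_t$ is a solution for the density $e^{v_t}$, so $\Box Z_\xi w_t=2\Gamma(w_t,Z_\xi v_t)$. For $j\ge1$, each entry of $Z^jZ_\xi v_t$ depends on one sphere only. Hence
\[
|\Gamma(w_t,Z^jZ_\xi v_t)|\le\sqrt3\,\max_a|Z_aw_t|\;|Z^{j+1}Z_\xi v_t|.
\]
With Lemma~\ref{lem:algebra}(i) and (ii), we get $|\Box Z_\xi w_t|_{(r-1)}\le C(1+t^{-1/2})K(w_t)$. Also $\kappa\le C+K(w_t)$. Now Eq.~\eqref{eq:pointwise} and the maximum principle give
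\[
K(w_t)^2\le C\gamma^2+C\int_0^t\big(1+s^{-1/2}+K(w_s)\big)K(w_s)^2\,ds.
\]
Choose $t_1=t_1(r,\beta)$ with $K(v_{t_1})\le1/(6A)$. By Gronwall's inequality and continuity, $K(w_t)\le1/(6A)$ on $[0,t_1]$ if $\gamma\le\gamma_0(r,\beta)$. Then $\kappa\le C$ on $[0,t_1]$ and $\kappa(t_1)\le1/(3A)$.
\end{proof}

From now on $\tau=\infty$ under (W), and $\tau$ is finite otherwise. Let $\langle\cdot,\cdot\rangle_t$ and $\norm\cdot_t$ refer to $L^2(p_t)$, and put
\[
\norm F_{j,t}^2=\int\big(F^2+|F|_{(j)}^2\big)p_t,\qquad L_t=\Delta+\Gamma(u_t,\cdot).
\]
Then $\langle L_tF,G\rangle_t=-\int\Gamma(F,G)p_t$. By Eq.~\eqref{eq:box}, two solutions satisfy
\begin{equation}\label{eq:pairing}
\frac d{dt}\langle f_t,F_t\rangle_t=-2\int\Gamma(f_t,F_t)\,p_t=2\langle f_t,L_tF_t\rangle_t.
\end{equation}
In particular, $\norm{F_t}_t$ does not increase. Integrating Eq.~\eqref{eq:pointwise} against $p_t$ and using Gronwall's inequality with Lemma~\ref{lem:kappa}, we obtain for every solution
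\begin{equation}\label{eq:energy}
\int_s^\tau\!\!\int|F_t|_{(j+1)}^2\,p_t\,dt\le C\int|F_s|_{(j)}^2\,p_s\qquad(1\le j\le r-1).
\end{equation}
Next, $Z_aL_tF=L_tZ_aF+\Gamma(Z_au_t,F)$. Pairing with $Z_aF$ and summing over $a$ gives Bochner's formula
\begin{equation}\label{eq:bochner}
\norm{L_tF}_t^2=\norm{Z^2F}_t^2-B_t(F),\qquad B_t(F)=\sum_a\int\Gamma(Z_au_t,F)\,Z_aF\,p_t,
\end{equation}
where $|B_t(F)|\le\kappa\norm{ZF}_t^2$. Apply this to the entries of $Z^lF$, and bound $Z^lL_tF-L_tZ^lF$ by Lemma~\ref{lem:algebra}(ii). The result is
\begin{equation}\label{eq:L}
\norm{L_tF}_{j,t}\le C\norm F_{j+2,t}\qquad(0\le j\le r-1,\ 0<t<\tau).
\end{equation}

\subsection{Polynomial Approximation of the Score}

Assume (W) or (L), and put $T=\tau/2$.

\begin{lemma}\label{lem:decay}
Let $0<s\le T$, and let $(f_t)_{t\ge s}$ be a smooth solution with $f_s\perp\cQ_n$ in $L^2(p_s)$. Then $f_t\perp\cQ_n$ in $L^2(p_t)$ for all $t\ge s$. If $C_0$ is large enough, there is $\nu=c\Lambda$ such that
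\[
\norm{f_t}_t\le e^{-\nu(t-s)}\norm{f_s}_s\qquad(s\le t\le T).
\]
\end{lemma}

\begin{proof}
Orthogonality persists because $f_tp_t=P_{t-s}(f_sp_s)$. We may assume $f_s\ne0$. Then $H(t)=\norm{f_t}_t^2$ is positive, since $P_t$ is injective. Put $G(t)=\norm{Zf_t}_t^2$ and $R=G/H$.

We have $\Box Z_af=2\Gamma(Z_au_t,f)$. Eqs.~\eqref{eq:box} and~\eqref{eq:bochner} therefore give
\[
H'=-2G,\qquad G'=-2\norm{Z^2f_t}_t^2+4B_t(f_t)\le-2\norm{L_tf_t}_t^2+2\kappa G.
\]
By Cauchy--Schwarz, $G^2\le H\norm{L_tf_t}_t^2$. Hence $R'\le2\kappa R$. By Lemma~\ref{lem:kappa} there is a constant $C_1$ with $R(t')\le C_1R(t)$ for $s\le t\le t'<\tau$. Since $(\log H)'=-2R$, it follows that
\[
H(t')\ge H(t)\exp\big(-2C_1R(t)(t'-t)\big).
\]
On the other hand, $|u_t|\le(\beta+\gamma)N$ for all $t$ by Eq.~\eqref{eq:trivial}. Applying Eq.~\eqref{eq:gap} to $f_tp_t\in\cQ_n^\perp$ gives
\[
H(t')=\int\frac{(f_{t'}p_{t'})^2}{p_{t'}}\le H(t)\exp\big(2(\beta+\gamma)N-\Lambda(t'-t)/2\big).
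\]
Comparing the two bounds yields
\[
C_1R(t)\ge\frac\Lambda4-\frac{(\beta+\gamma)N}{t'-t}.
\]
Take $t\le T$ and let $t'\to\tau$. Under (W) the last term tends to zero. Otherwise it ends up at most $2(\beta+\gamma)N/\tau$, which is at most $\Lambda/8$ under (L) for large $C_0$. So $R\ge\nu:=\Lambda/(8C_1)$ on $[s,T]$, and the claim follows.
\end{proof}

Let $d_t(F)$ be the distance from $F$ to $\cQ_n$ in $L^2(p_t)$. Put $\sigma=\min\{1,T/r\}$ and $S=T-(r-1)\sigma$. Thus $S=\infty$ under (W), and $S$ is a positive constant otherwise.

\begin{lemma}\label{lem:score}
We have $\displaystyle\int_0^S\sum_ad_t(Z_au_t)^2\,dt\le C\,J_r(p)\,\Lambda^{-r}$.
\end{lemma}

\begin{proof}
Let $(F_t)_{t\ge s}$ be a smooth solution, where $s>0$ and $s+\sigma\le T$. Choose a smooth $f_s\perp\cQ_n$ in $L^2(p_s)$ with $\norm{f_s}_s\le1$ and $\langle f_s,F_s\rangle_s=d_s(F_s)$, namely the normalized residual of $F_s$. Let $f_t$ be the solution it starts. Integrating Eq.~\eqref{eq:pairing} and applying Lemma~\ref{lem:decay} gives
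\begin{equation}\label{eq:recursion}
d_s(F_s)\le2\int_s^{s+\sigma}e^{-\nu(t-s)}d_t(L_tF_t)\,dt+e^{-\nu\sigma}\norm{F_s}_s.
\end{equation}

We claim that every smooth $F$ satisfies
\begin{equation}\label{eq:jackson}
d_s(F)\le C\nu^{-j/2}\norm F_{j,s}\qquad(0\le j\le r-2,\ s>0,\ s+j\sigma\le T).
\end{equation}
This is trivial for $j=0$. For $j\ge1$, let $F$ start a solution at time $s$. The claim for $j-1$ and Eq.~\eqref{eq:L} give $d_t(L_tF_t)\le C\nu^{-(j-1)/2}\norm{F_t}_{j+1,t}$ on $[s,s+\sigma]$. By Eq.~\eqref{eq:energy} and $\sigma\le1$,
\[
\int_s^{s+\sigma}\norm{F_t}_{j+1,t}^2\,dt\le C\norm F_{j,s}^2.
\]
Cauchy--Schwarz in Eq.~\eqref{eq:recursion} gains a further factor $\nu^{-1/2}$. Since $e^{-\nu\sigma}\le C\nu^{-j/2}$, the claim follows.

Now let $F_t=Z_au_t$ and $0<s<S$. Insert Eq.~\eqref{eq:jackson} with $j=r-2$, and then Eq.~\eqref{eq:L}, into Eq.~\eqref{eq:recursion}:
\[
d_s(F_s)\le C\nu^{-(r-2)/2}\int_s^{s+\sigma}e^{-\nu(t-s)}\norm{F_t}_{r,t}\,dt+C\nu^{-r/2}\norm{F_s}_s.
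\]
The kernel $e^{-\nu t}$ has integral $1/\nu$. Young's convolution inequality therefore gives
\[
\int_0^Sd_s(F_s)^2\,ds\le C\nu^{-r}\int_0^T\norm{F_t}_{r,t}^2\,dt.
\]
Finally we sum over $a$. By Lemma~\ref{lem:algebra}(i), Eq.~\eqref{eq:energy} and Lemma~\ref{lem:algebra}(iii), in this order,
\[
\sum_a\int_0^T\norm{Z_au_t}_{r,t}^2\,dt\le3\sum_a\int_0^T\!\!\int|Z_au_t|_{(r)}^2\,p_t\,dt\le C\sum_a\int|Z_au_0|_{(r-1)}^2\,p\le CJ_r(p).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} on the Entropy Deficit}\label{sub:upper}

Let $q\sim_mp$ be an arbitrary density. For $t>0$, the density $q_t=P_tq$ is smooth and positive, and
\[
\frac d{dt}h(q_t)=I(q_t):=\sum_a\int(Z_a\log q_t)^2q_t.
\]
Let $g_a\in\cQ_n$ be the projection of $Z_au_t$ in $L^2(p_t)$. Expand $\int(Z_a\log q_t-g_a)^2q_t\ge0$ and integrate by parts. Since $2Z_ag_a+g_a^2\in\cQ_m$, Eq.~\eqref{eq:match} gives
\[
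I(q_t)\ge-\sum_a\int(2Z_ag_a+g_a^2)\,q_t=-\sum_a\int(2Z_ag_a+g_a^2)\,p_t=I(p_t)-\sum_ad_t(Z_au_t)^2.
\]
Integrate over $[s,t]$ and let $s\to0$. We have $h(q)\le h(q_s)$ by Jensen's inequality, and $h(p_s)\to h(p)$. Lemma~\ref{lem:score} yields, for every finite $t\le S$,
\[
h(q)-h(p)\le h(q_t)-h(p_t)+CJ_r(p)\Lambda^{-r}.
\]
Under (W), let $t\to\infty$. Since $h(q_t)\le0$ and $h(p_t)\to0$, we obtain $\epsilon_m(p)\le CJ_r(p)\Lambda^{-r}$.

Otherwise take $t=S$. The heat kernel on $\mathbb S$ is a product, so $P_{S/2}$ maps $L^1$ to $L^2$ with norm at most $C^N$. By $D(q_S\Vert p_S)\ge0$ and Eqs.~\eqref{eq:gap} and~\eqref{eq:match},
\[
h(q_S)-h(p_S)\le\int(p_S-q_S)\,u_S\le CN\norm{p_S-q_S}_{L^2}\le CN\,C^Ne^{-\Lambda S/8}.
\]
As $\Lambda\ge C_0N$, this is at most $CNe^{-\Lambda S/16}\le CN\Lambda^{-r}$ for large $C_0$. In both cases Eq.~\eqref{eq:trivial} completes the proof.\qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:number} on Optimality}\label{sub:lower}

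\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We perturb the uniform density on a block of $B$ coordinates and take a product of blocks. Let $B$ be the largest power of two with $B\le\min\{m,N\}$, and put
\[
\ell=\lceil(r+2)m/B\rceil,\qquad\rho=\ell\sqrt B.
\]
Then $\ell\ge r+2$, $\ell B\ge4m$ and $\rho^2\le C\Lambda$.

\emph{Construction.} Let $\psi$ be the indicator of $[\frac14,\frac34]$, convolved $\ell$ times with the uniform density on $[-\frac1{4\ell},\frac1{4\ell}]$. It is a $C^r$ function supported in $[0,1]$, with $0\le\psi\le1$ and $|\psi^{(j)}|\le(4\ell)^j$ for $j\le r$. Its Fourier transform vanishes to order $\ell$ at $\pm4\pi\ell$, so
\begin{equation}\label{eq:psi}
\int_0^1x^j\psi(x)e^{\pm4\pi\mathrm i\ell x}\,dx=0\qquad(0\le j<\ell).
\end{equation}
Let $H_1,\dots,H_B\in\{\pm1\}^B$ be the rows of a Hadamard matrix, and let $\chi(s)=(s-\frac14)_+^{r+1}$. On $[0,1]^B$ define
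\[
\Sigma(x)=\sum_{b=1}^B\cos(4\pi\ell\,H_b\cdot x),\qquad
\Psi(x)=\sum_{I\subseteq\{1,\dots,B\}}\chi\Big(\frac{|I|}B\Big)\prod_{i\in I}\psi(x_i)\prod_{i\notin I}(1-\psi(x_i)).
\]
Put $g=\eta\rho^{-r}\Psi\Sigma$, with a constant $\eta\le\frac12$ chosen below. Note that $\Psi$ is the expectation of $\chi(|I|/B)$ for a random set $I$ that contains each $i$ independently with probability $\psi(x_i)$. Hence $0\le\Psi\le1$ and $|g|\le\eta B\rho^{-r}\le\eta$.

\emph{Moments.} Only sets with $|I|>B/4$ contribute to $\Psi$. For such a set, a monomial of degree at most $m\le\ell B/4$ has an exponent below $\ell$ at some $i\in I$. Integrating over that coordinate and using Eq.~\eqref{eq:psi} shows that $g\perp\cP_m$.

\emph{Smoothness.} For $j\ge1$ the tensors $H_b^{\otimes j}$ are orthogonal and have norm $B^{j/2}$. Also $\sum_b(H_b\cdot\theta)^2=B$ for $|\theta|=1$. Hence
\[
|\nabla^j\Sigma|\le C\sqrt B\rho^j\quad(1\le j\le r),\qquad|\nabla^{r-1}\partial_\theta\Sigma|\le C\rho^r.
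\]
The function $\Psi$ is affine in each $\psi(x_i)$. An entry of $\nabla^j\Psi$ that involves $s$ distinct coordinates is an average of $s$-th differences of $\chi$ with step $1/B$, multiplied by derivatives of $\psi$. It is therefore at most $C\ell^jB^{-s}$. There are at most $CB^s$ such entries, so $|\nabla^j\Psi|\le C\ell^jB^{-1/2}$ for $1\le j\le r$.

By Leibniz' rule and $|\Sigma|\le B$, we get $|\nabla^j(\Psi\Sigma)-\Psi\nabla^j\Sigma|\le C\rho^j$ for $1\le j\le r$. Since $\sqrt B\le\rho$, it follows that $|\nabla^jg|\le C\eta$ for $j\le r-1$ and that $|\nabla^{r-1}\partial_\theta g|\le C\eta$. The chain rule gives $[\log(1+g)]\le C(r)\eta$. We fix $\eta$ so that this is at most $\gamma$.

\emph{Size.} The matrix with rows $2\ell H_b$ is an invertible integer matrix. So for uniform $x$ the $B$ phases in $\Sigma$ are independent and uniform modulo $2\pi$. Thus $\int\Sigma^2=B/2$ and $\int\Sigma^4\le B^2$.

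The density $2\Sigma^2/B$ has period $1/(2\ell)$ in each coordinate, and the convolution defining $\psi$ averages over this period. So each $\psi(x_i)$ has mean $\frac12$ under this density. Jensen's inequality, applied twice, gives $\int\Psi^2\Sigma^2\ge\chi(\frac12)^2B/2$. Therefore $\norm g_{L^2}$ and $\norm g_{L^4}$ are both of order $\rho^{-r}\sqrt B$. By H\"older's inequality,
\[
\norm g_{L^1}\ge\norm g_{L^2}^3/\norm g_{L^4}^2\ge c\rho^{-r}\sqrt B.
\]

\emph{Product.} Let $p$ be the product of copies of $1+g$ on $\lfloor N/B\rfloor\ge N/(2B)$ disjoint blocks, with the remaining coordinates uniform. Then $p\in\cS^r_{0,\gamma}$ and $p\sim_m1$. As $(1+x)\log(1+x)\ge x+x^2/3$ for $|x|\le\frac12$,
\[
\epsilon_m(p)=-h(p)\ge\tfrac13\lfloor N/B\rfloor\norm g_{L^2}^2\ge cN\Lambda^{-r}.
\]
If the factors of two product measures are at total variation distances $\delta_i$, then the products are at distance at least $c\min\{1,(\sum_i\delta_i^2)^{1/2}\}$, with an absolute constant $c$~\cite{Ko}. This gives the bound on $\norm{p-1}_{L^1}$.
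\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Translate the cube to $[-\frac12,\frac12]^N$. A Hamming ball of radius $N/10$ has at most $2^{0.47N}$ points. Consider the binary linear code spanned by $\lfloor N/2\rfloor$ independent uniform vectors. By a union bound, with probability at least $1-3\cdot2^{-0.03N}$ neither this code nor its dual contains a nonzero word of weight at most $N/10$. Fix such a code, and write it as a subgroup $\mathcal C\subseteq\{\pm1\}^N$.

Let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,26^{-2}]$ and equal to $0$ on $[13^{-2},\infty)$. Define
\[
p=e^W\Big/\int e^W,\qquad W(x)=4N\sum_{z\in\mathcal C}\varphi\big(|x-z/4|^2/N\big).
\]
The summands are supported in balls of radius $\sqrt N/13$. These balls are disjoint, because their centers are more than $\sqrt{N/40}$ apart.

On one ball, $\nabla^jW$ is a sum of boundedly many terms of the form $4N^{1-l}\varphi^{(l)}$ times a tensor product of $l$ factors. Each factor is $2(x-z/4)$ or $2\,\mathrm{Id}$, and has norm at most $2\sqrt N$. So the terms with $l\ge2$ have bounded norm. The terms with $l=1$ are the gradient, whose entries are bounded, and the part $8\varphi'\,\mathrm{Id}$ of the Hessian. Hence $[W]\le\gamma_1(r)$.

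For $\zeta\in\{\pm1\}^N$ let $p_\zeta(x)=p(\zeta_1x_1,\dots,\zeta_Nx_N)$, and let $\bar p$ be the average of all $p_\zeta$. We claim that $p_\zeta\sim_mp$. A monomial with only even exponents is unchanged by sign flips. Any other monomial of degree at most $N/10$ changes sign under some element of $\mathcal C$, by the condition on the dual code. Since $\mathcal C$ preserves every $p_\zeta$, the integrals of this monomial vanish. This proves the claim, and so $\bar p\sim_mp$ as well.

On a cube of side $1/13$ around a center we have $W=4N$. So $\int e^W\ge e^{4N}13^{-N}\ge e^N$, and $p$ has mass at most $e^{-N}$ outside the balls. Inside the ball around $z/4$, the signs of $x$ differ from $z$ in at most $16N/169<N/10$ places. Let $E$ be the set of points whose sign vector is within Hamming distance $N/10$ of $\mathcal C$. Signs are uniform under $\bar p$, so
\[
\int_Ep\ge1-e^{-N},\qquad\int_E\bar p\le2^{-0.03N}.
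\]
As $\log\bar p$ is invariant under sign flips, the data processing inequality gives, for large $N$,
\[
\epsilon_m(p)\ge h(\bar p)-h(p)=D(p\Vert\bar p)\ge(1-e^{-N})\,0.03N\log2-\log2\ge cN.
\]
By convexity, some $q=p_\zeta$ satisfies $\norm{p-q}_{L^1}\ge\norm{p-\bar p}_{L^1}\ge2-e^{-cN}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:number}]
For $p\sim_mq$, Eq.~\eqref{eq:js} gives $\norm{p-q}_{L^1}^2\le4\epsilon_m(p)+4\epsilon_m(q)$. By Theorem~\ref{thm:upper}, the condition $\Lambda\ge C\Lambda_*$ together with (W) or (L) is therefore sufficient for accuracy $\varepsilon$. By Theorem~\ref{thm:lower}(a), the condition $\Lambda\ge c\Lambda_*$ is necessary if $\varepsilon\le\varepsilon_0$. Up to constants, $\Lambda\ge\Lambda_*$ means $m\ge\min\{\Lambda_*,\sqrt{N\Lambda_*}\}$. This settles the case $\gamma\le\gamma_0$.

For $\gamma\ge\gamma_1$, Theorem~\ref{thm:lower}(b) shows that $m\ge cN$ is necessary too; for $N<N_0$ this is trivial. The larger of $N$ and $\min\{\Lambda_*,\sqrt{N\Lambda_*}\}$ equals $\max\{N,\sqrt{N\Lambda_*}\}$.
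\end{proof}

\subsection{Proof of Theorem~\ref{thm:learning} on Learning Bounds}

We first show that
\begin{equation}\label{eq:nikolskii}
\norm P_\infty\le C^mM\int|P|\,p\qquad(P\in\cP_m).
\end{equation}
A multi-index $\alpha$ of degree at most $m$ involves at most $m$ coordinates. Fix the other coordinates. The conditional density of the free ones lies between $C^{-m}$ and $C^m$. As a function of them, $P$ is a combination of at most $\binom{2m}m\le4^m$ normalized Legendre products. Each of these is bounded by $C^m$ on the complex polydiscs of radius $1$ centered in the cube. By Cauchy's estimate, $|\partial^\alpha P|/\alpha!$ is at most $C^m$ times the integral of $|P|$ over the free coordinates. Hence $\int|\partial^\alpha P|\,p/\alpha!\le C^m\int|P|\,p$. Taylor's formula gives $\norm P_\infty\le\sum_\alpha|\partial^\alpha P(x)|/\alpha!$ for every $x$ in the cube. Integrating against $p$ proves Eq.~\eqref{eq:nikolskii}.

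Put $\bar q=(p+q)/2$ and $\rho=C^mM\norm{\bmu_p-\bmu_q}_2$. For $P\in\cP_m$, Cauchy--Schwarz and Eq.~\eqref{eq:nikolskii} give
\[
\Big|\int P(\bar q-p)\Big|\le\norm P_{L^2}\norm{\bmu_p-\bmu_q}_2\le\rho\int|P|\,p.
\]
By the Hahn--Banach theorem there is $g$ with $|g|\le1$ and $\int P(\bar q-p)=\rho\int Pgp$ for all $P\in\cP_m$; take $g=0$ if $\rho=0$. Then $\tilde p=(1-g)p$ is a density, $h(\tilde p)\ge-CN$ by Eq.~\eqref{eq:trivial}, and $(\bar q+\rho\tilde p)/(1+\rho)\sim_mp$. Concavity of $h$ and $h_m(p)\le0$ yield $h(\bar q)\le h_m(p)+CN\rho$. By Eq.~\eqref{eq:js},
\[
\tfrac18\norm{p-q}_{L^1}^2\le\epsilon_m(p)+\tfrac12\big(h(p)-h(q)\big)+CN\rho.
\]
Theorem~\ref{thm:upper} bounds the first term on the right. If $q\in\cS$ and $h(q)<h(p)$, we exchange $p$ and $q$ in this inequality, which removes the second term.

Each entry of $\boldsymbol\phi$ has square at most $3^m$. So both sample moment vectors have expected squared error at most $3^mM/k$. By Markov's inequality, with probability at least $1-\delta$,
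\[
\norm{\bmu_p-\bmu_q}_2\le\norm{\widehat\bmu_p-\widehat\bmu_q}_2+2\sqrt{3^mM/(k\delta)}.
\]
It remains to insert these estimates into the inequality $\E_q|f-l_q|\le\E_p|f-l_p|+\lambda^*+\norm{p-q}_{L^1}$ of~\cite{BD}.\qed

\section{Conclusion and Future Work}

The entropy hypothesis in moment-based domain adaptation follows from smoothness, at the optimal rate $N(m+m^2/N)^{-r}$. Under weak coupling this holds at every order, and each further derivative lowers the order that has to be aligned. Under strong coupling, an order proportional to the dimension is necessary and sufficient for fixed accuracy, whatever the number of derivatives.

We have not determined the rate for $\gamma_0<\gamma<\gamma_1$ and $m<C_0N$, and in particular we do not know whether there is a single critical coupling strength. It also remains open how far the pointwise bounds on the higher derivatives can be relaxed to integral bounds.

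\begin{thebibliography}{99}
\bibitem{AC} W.~Alghamdi and F.~P.~Calmon. Measuring information from moments. arXiv:2109.00649, 2021.
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Ba} K.~Baliga. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.
\bibitem{BS} A.~R.~Barron and C.-H.~Sheu. Approximation of density functions by sequences of exponential families. \emph{Ann. Statist.} 19:1347--1369, 1991.
\bibitem{BD} S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira and J.~W.~Vaughan. A theory of learning from different domains. \emph{Mach. Learn.} 79:151--175, 2010.
\bibitem{BK} P.~Bizeul and B.~Klartag. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.
\bibitem{CGMV} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra and A.~Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109v2, 2026.
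\bibitem{KP} B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.} 32:939--967, 2023.
\bibitem{Ko} A.~Kontorovich. On the tensorization of the variational distance. \emph{Electron. Commun. Probab.} 30, 2025.
\bibitem{LB} B.~G.~Lindsay and P.~Basak. Moments determine the tail of a distribution (but not much else). \emph{Amer. Statist.} 54:248--251, 2000.
\bibitem{MS} F.~J.~MacWilliams and N.~J.~A.~Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{ZMS} W.~Zellinger, B.~A.~Moser and S.~Saminger-Platz. On generalization in moment-based domain adaptation. arXiv:2002.08260, 2020.
\end{thebibliography}

\end{document}
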